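# Convex ordering of fast and slow nuisance algae under impulsive sediment replenishment: HJB and Fokker-Planck comparison principles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is a fast-growing but easily detached alga costlier to manage than a slow but tenacious one? We study this question in the sediment-algae impulse control model of Yoshioka et al., assuming that per-capita growth has a negative derivative. Species with the same growth-to-detachment ratio have the same equilibrium under every steady sediment flux. We prove an inequality that nevertheless orders them along every sediment history. For logistic growth, the optimal long-run cost is nondecreasing in the speed of the species in every river if and only if the disutility is convex. It is nonincreasing if and only if the disutility is concave. The discounted value functions are ordered for all discount rates exactly when, in addition, the initial disutility is zero (convex case) or maximal (concave case). In these two cases we also determine all ordered pairs of species with unequal ratios. For other growth laws, convexity is measured in the crowding term. Under a constant replenishment threshold at which the algae persist, the stationary crowding increases strictly in convex order with speed, from a point mass to a two-point law. Finally, for logistic growth and convex disutility, splitting floods into smaller ones never harms a river with unlimited sediment, but it can harm one with finite storage.

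## 1. Introduction

This paper asks which of two algae species is more expensive to manage in a river fed by sediment replenishment. We describe the management problem, the comparison results available so far, and our answer.

### 1.1 Problem background

A reach starved of sediment by a dam loses the abrasion that keeps nuisance benthic algae thin. Yoshioka, Tsujimura, Hamagami, Yaegashi and Yoshioka [1] modelled the remedy as an impulse control problem. Floods drain a finite sediment store, the moving sediment detaches algae, and a manager may refill the store at Poisson times. They derived Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck (FP) equations and solved them exactly for sediment alone with uniform flood sizes. They treated the coupled problem numerically. Related sediment-only models appear in [2, 3].

In this model a species is described by a growth rate $G$ and a detachment coefficient $\xi$. Real benthic algae differ in both growth and resistance to scour [4]. A species with larger $G$ and smaller $\xi$ is obviously worse, so the interesting case is the trade-off. The species $(aG,a\xi)$, $a>0$, all have the same equilibrium under any steady sediment flux. We call $a$ the *speed*. Should the manager hope for a fast species or a slow one?

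### 1.2 Mathematical background

That faster populations fluctuate more is an old idea, established for the variance of a linearized model by Roughgarden [5]. The closest nonlinear result known to us is due to Malrieu and Zitt [6]. For a logistic resident switching between two Markov environments, they use explicit Beta laws to obtain convex-order monotonicity in the switching rate. Letac and Piccioni [7] prove such monotonicity for means of Dirichlet processes, which include the Beta laws.

Families increasing in convex order are called peacocks [8], and the basic example is an exponential functional of Brownian motion [9]. For linear structured populations, the growth rate is monotone in the environmental frequency under periodic forcing and symmetric dispersal [10], but not in general [11].

These results do not cover the present problem. The disturbance here is produced by a store under optimal feedback, and its law is unknown. A direct comparison of HJB equations gives no sign either, because raising $a$ strengthens harmful growth and helpful detachment together.

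### 1.3 Objectives and contributions

Our main tool is an inequality between a fast and a slow population that holds for every sediment history (**Proposition 1**). It needs no Markov property, periodicity, small noise or explicit solution. It therefore passes to the value functions (**Proposition 2**).

We then characterize the disutilities for which cost is monotone in speed in every river (**Proposition 3**). For these disutilities and the corresponding initial states, we find all ordered pairs of species (**Proposition 4**). On the FP side, we obtain convex ordering for every stationary ergodic sediment transport that the algae survive (**Proposition 5**). **Proposition 6** treats the splitting of floods. To our knowledge these results are new.

Testing against all hinge functions is borrowed from Kruzhkov's entropy method [12], although our functional compares two different equations. We also use Loynes' construction [13], the storage-process viewpoint [14], and comparison of generators through propagation of convexity [15].

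Section 2 sets up the model, Section 3 states the results, and Section 4 applies them. Section 5 concludes, and the appendices contain the proofs.

## 2. Mathematical model

### 2.1 Stochastic differential equations

Floods form a compound Poisson process $L$ with Lévy measure $\nu$ on $(0,\infty)$ and rate $\lambda=\nu(0,\infty)\in(0,\infty)$. A flood of size $\zeta$ removes $\min\{X_{t-},\zeta\}$ from the store $X\in[0,1]$. The cumulative transport is

$$M_t=\sum_{0<s\le t}\min\{X_{s-},\,L_s-L_{s-}\}.$$

The algae population $Y\in(0,1]$ grows at rate $GY(1-h(Y))$. It is multiplied by $e^{-\xi m}$ when a volume $m$ is transported. Thus

$$\log Y_t=\log Y_0+G\int_0^t(1-h(Y_s))\,\mathrm ds-\xi M_t. \tag{1}$$

Equation (1) defines $Y$ for any nondecreasing right-continuous path $M$ with $M_0=0$.

Throughout, the *crowding* $h$ is continuous on $[0,1]$ with $h(0)=0$ and $h(1)=1$. It is $C^1$ on $(0,1]$, with $h'>0$ and $yh'(y)$ bounded. Logistic growth is $h(y)=y$. All species being compared share the same $h$.

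### 2.2 Sediment replenishment

The manager observes $(X,Y)$ at the times $\tau_n$ of an independent Poisson process of rate $\Lambda$, and adds $\eta_n\in\{0,1-X_{\tau_n}\}$ to the store. The value function is

$$\Phi(x,y)=\inf_\eta\mathbb E^{x,y}\Big[\int_0^\infty e^{-\delta t}\big(\chi_{\{X_t=0\}}+S(Y_t)\big)\mathrm dt+\sum_{n\ge1}e^{-\delta\tau_n}\big(c\eta_n+d\chi_{\{\eta_n>0\}}\big)\Big], \tag{2}$$

where $c,d,\delta>0$ and $\chi$ denotes an indicator. The disutility $S$ is continuous and nondecreasing, with $S(0)=0<S(1)$. We write

$$S=\psi\circ h,$$

so that $\psi=S$ for logistic growth.

A *river* is a quadruple $(\nu,\Lambda,c,d)$. We fix $G,\xi>0$, and denote by $Y^a$ and $\Phi_a$ the population and value function of the species $(aG,a\xi)$. Its *long-run cost* is

$$\rho_a(x,y)=\limsup_{\delta\to0}\delta\Phi_a(x,y).$$

We use $u^\pm=\max\{\pm u,0\}$ and $u\wedge v=\min\{u,v\}$, and write $\delta_{\{\zeta\}}$ for a unit mass at $\zeta$.

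## 3. Comparison principles

### 3.1 A pathwise inequality

Starting from a common value, the fast population lies above the slow one after a dry spell and below it after an immediate flood. We compare them through a gap attached to each level. For $a>b>0$ and $k\in(0,1]$, set

$$\Delta_t=\frac1{bG}\log\frac{Y^b_t}{k}-\frac1{aG}\log\frac{Y^a_t}{k}. \tag{3}$$

Floods leave this gap unchanged. The next result is proved in **Appendix B**.

***Proposition 1***

*Let $Y^a$ and $Y^b$ be driven by the same path $M$, with any initial values in $(0,1]$. For all $k\in(0,1]$ and $T\ge0$,*

$$\int_0^T\big(h(Y^b_t)-h(k)\big)^+\mathrm dt+\Delta_T^+\le\int_0^T\big(h(Y^a_t)-h(k)\big)^+\mathrm dt+\Delta_0^+, \tag{4}$$

$$\int_0^Th(Y^a_t\wedge k)\,\mathrm dt+\Delta_T^-\le\int_0^Th(Y^b_t\wedge k)\,\mathrm dt+\Delta_0^-. \tag{5}$$

### 3.2 Hamilton-Jacobi-Bellman equation

The HJB equation of [1] is the formal differential form of the dynamic programming equation in **Appendix A**. We work with the value function itself. We need neither regularity of $\Phi$ nor a threshold structure of the optimal control.

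***Proposition 2***

*Let $a>b>0$. The following hold in every river, for all $\delta>0$ and $(x,y)\in[0,1]\times(0,1]$. If $\psi$ is convex, then*

$$\Phi_b(x,y)-\Phi_a(x,y)\le\frac1G\Big(\frac1b-\frac1a\Big)\int_0^y\psi'(h(u))\frac{\mathrm du}{u}, \tag{6}$$

*where the integral may be infinite. If $\psi$ is concave, then*

$$\Phi_a(x,y)-\Phi_b(x,y)\le\frac1G\Big(\frac1b-\frac1a\Big)\int_y^1\psi'(h(u))\frac{\mathrm du}{u}. \tag{7}$$

The bounds involve neither the river nor the discount rate. The proof is in **Appendix B**. The next two propositions answer our question and are proved in **Appendix C**.

***Proposition 3***

*Fix $(x,y)\in[0,1]\times(0,1]$.*

*(i) The long-run cost $\rho_a(x,y)$ is nondecreasing in $a$ in every river if and only if $\psi$ is convex. It is nonincreasing in $a$ in every river if and only if $\psi$ is concave.*

*(ii) The value $\Phi_a(x,y)$ is nondecreasing in $a$ for every river and every $\delta$ if and only if $\psi$ is convex and $S(y)=0$.*

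*(iii) It is nonincreasing in $a$ for every river and every $\delta$ if and only if $\psi$ is concave and $S(y)=S(1)$.*

For two arbitrary species, write $(G_1,\xi_1)\succeq(G_2,\xi_2)$ if the value of the first at $(x,y)$ is at least that of the second for every river and every $\delta$.

***Proposition 4***

*Fix $(x,y)\in[0,1]\times(0,1]$. In each case below, $(G_1,\xi_1)\succeq(G_2,\xi_2)$ if and only if the stated condition holds.*

| Case | Condition |
|---|---|
| $\psi$ convex and $S(y)=0$ | $G_1/\xi_1\ge G_2/\xi_2$ and $G_1\ge G_2$ |
| $\psi$ concave and $S(y)=S(1)$ | $G_1/\xi_1\ge G_2/\xi_2$ and $\xi_1\le\xi_2$ |
| $0<S(y)<S(1)$, any $\psi$ | $G_1\ge G_2$ and $\xi_1\le\xi_2$ |

### 3.3 Fokker-Planck equation

By a stationary solution of the FP equation we mean an invariant law of $(X,Y)$. The *constant threshold policy* with level $\bar x\in[0,1)$ refills the store at an observation exactly when $X\le\bar x$. The store then regenerates at each refill, and the cycle length has a density and a finite mean. Hence $X$ has a unique invariant law, under which $M$ has stationary ergodic increments.

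***Proposition 5***

*(i) Let $M$ be any nondecreasing process with stationary ergodic increments and mean rate $J<G/\xi$. Put $m=1-\xi J/G$. For each $a$ there is a stationary population $Y^a$ in $(0,1]$, and $\mathbb Eh(Y^a_0)=m$. The law of $h(Y^a_0)$ is nondecreasing in convex order: $\mathbb EF(h(Y^a_0))$ is nondecreasing in $a$ for every continuous convex $F$. As $a\to0$, $h(Y_0^a)\to m$ in probability.*

*(ii) Suppose also that $M$ comes from a constant threshold policy. Then the law of $(X_0,Y^a_0)$ is the unique invariant law on $[0,1]\times(0,1]$. For every $k\in(0,1)$, the quantity $\mathbb E(h(Y^a_0)-h(k))^+$ is strictly increasing in $a$. As $a\to\infty$, the law of $Y^a_0$ converges weakly to $(1-m)\delta_{\{0\}}+m\delta_{\{1\}}$.*

The proof is in **Appendix D**. The mean identity is the familiar balance of logarithmic growth rates, and the new content is the ordering.

***Remark 1***

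For logistic growth, $1/Y^a$ solves a linear equation, which gives

$$Y^a_0=\Big(aG\int_0^\infty e^{-a\{Gt-\xi(M_0-M_{-t})\}}\,\mathrm dt\Big)^{-1}.$$

These reciprocal exponential functionals thus form a peacock in $a$ without any independence assumption on the increments of $M$.

### 3.4 Analysis of a simplified case

One might suspect a simpler principle, namely that smoother forcing always helps when $\psi$ is convex. To test it, take $\nu$ on $(0,1]$ and suppose that sediment is unlimited, so that $M=L$. Set

$$U_\nu(y)=\mathbb E^y\int_0^\infty e^{-\delta t}S(Y_t)\,\mathrm dt. \tag{8}$$

We call $\nu_1$ *finer* than $\nu_2$ if

$$\int(\zeta-k)^+\nu_1(\mathrm d\zeta)\le\int(\zeta-k)^+\nu_2(\mathrm d\zeta)\quad\text{for all }k\ge0,$$

with equality at $k=0$. Halving all floods and doubling their frequency is an example.

***Proposition 6***

*(i) The inequality $U_{\nu_1}(y)\le U_{\nu_2}(y)$ holds for all $\nu_1$ finer than $\nu_2$, all convex $\psi$, and all $y$ and $\delta$, if and only if $yh'(y)$ is nondecreasing.*

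*(ii) The analogous inequality fails for finite storage. Let $h(y)=y$ and $S(y)=4(y-\frac12)^+$. For every species there are $y,\delta,\Lambda,c,d$ and $\nu_1$ finer than $\nu_2$ such that $\Phi(1,y)$ is strictly larger under $\nu_1$ than under $\nu_2$.*

The proof is in **Appendix E**. Finite storage can therefore destroy the ordering of floods, whereas it preserves the ordering of species.

## 4. Application

### 4.1 Ranking of species

The computations in [1] use logistic growth with two disutilities. These rank species in opposite ways.

For $S(y)=y$, the long-run cost does not depend on speed. On a fully covered bed, $\Phi_a(x,1)$ is nonincreasing in $a$, so the slow species is at least as costly.

For $S(y)=4(y-\frac12)^+$, the fast species is at least as costly whenever $y\le\frac12$, and in the long run from any $y$. The difference can be large. Take $\nu=\lambda\delta_{\{1\}}$ with $\xi\lambda=3G/4$. With unlimited sediment the mean cover is $\frac14$ at every speed. The limits in Proposition 5, whose proofs also apply to $M=L$, show that the mean disutility runs from $0$ to $\frac12$. By (13) below, there are rivers and speeds $a>b$ with $\rho_b$ arbitrarily close to $0$ and $\rho_a$ arbitrarily close to $\frac12$.

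The data in [1] are $G=0.4$, $\xi=16.8$ and $\lambda=1$, with mean flood size at most $0.02$. Then $\xi J\le0.336<G$, so Proposition 5 applies to every constant threshold. Concentration at both ends of the population range, as observed numerically in [1], therefore occurs for all sufficiently fast species even without feedback on the algae.

### 4.2 Size of the doses

In physical units, $\xi$ is proportional to the storage capacity [1, Appendix F]. Keep the species fixed. Multiply the capacity, the flood volumes and the fixed cost by $\varepsilon$, and make floods and observations $1/\varepsilon$ times as frequent. The normalized data become

$$(G,\ \varepsilon\xi;\ \nu/\varepsilon,\ \Lambda/\varepsilon,\ \varepsilon c,\ \varepsilon d).$$

The time change $t=\varepsilon s$ turns the new value into $\varepsilon\Phi_\varepsilon$ for the original river at discount rate $\varepsilon\delta$. The new long-run cost is thus $\rho_\varepsilon$. By Proposition 3, this joint reduction of scale never raises the long-run cost in any river if and only if $\psi$ is convex.

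## 5. Conclusions

Equilibria under steady flow determine only the ratio $G/\xi$. The remaining parameter, the speed, controls the variability of the algae in convex order. The curvature of the disutility then decides which species is worse in the long run.

Our assumption on $h$ excludes Allee effects. Proposition 5 compares species under a common sediment process, so it does not order the stationary laws produced by their separate optimal feedbacks. Whether those laws or the optimal replenishment regions can be ordered remains open.

## Appendices

### Appendix A: Dynamic programming and auxiliary facts

**A.1 Dynamic programming**

Let $\tau$ be the first observation time. Consider the map

$$V\mapsto\mathbb E^{x,y}\Big[\int_0^\tau e^{-\delta t}\big(\chi_{\{X_t=0\}}+S(Y_t)\big)\mathrm dt+e^{-\delta\tau}\min_{\eta\in\{0,1-X_\tau\}}\big\{V(X_\tau+\eta,Y_\tau)+c\eta+d\chi_{\{\eta>0\}}\big\}\Big].$$

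It is a contraction on bounded Borel functions, with factor $\Lambda/(\Lambda+\delta)$. Let $V$ be its fixed point.

Call a control *informed* if $\eta_n$ is a function of all floods and observation times up to $\tau_n$. Iterating the fixed-point equation with the strong Markov property shows that every informed control costs at least $V$. The minimizing choice attains $V$ and uses only $(X_{\tau_n},Y_{\tau_n})$. Hence $\Phi=V$, and $\Phi$ is also the infimum over informed controls.

The class of informed controls is the same for all species. For a given informed control, $X$, $M$ and the sediment costs in (2) do not depend on the species.

**A.2 Monotonicity and stationary solutions**

Put $Z=-\log Y$ and $r(z)=1-h(e^{-z})$. Then

$$\mathrm dZ_t=-Gr(Z_t)\,\mathrm dt+\xi\,\mathrm dM_t. \tag{9}$$

The function $r$ is Lipschitz and $C^1$ on $[0,\infty)$, with $r'>0$, $r(0)=0$ and $r(\infty)=1$. By scalar comparison, $Y$ is nondecreasing in $G$ and nonincreasing in the measure $\xi\,\mathrm dM$.

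Two solutions that differ only in their initial values satisfy $\frac{\mathrm d}{\mathrm dt}|Z-\tilde Z|=-G|r(Z)-r(\tilde Z)|$ almost everywhere. Hence

$$G\int_0^\infty|h(Y_t)-h(\tilde Y_t)|\,\mathrm dt\le|Z_0-\tilde Z_0|. \tag{10}$$

We repeatedly use the following fact. If $A$ and $B$ have the same law and $A-B$ is integrable, then $\mathbb E[A-B]=0$. To see this, truncate both at $\pm n$ and apply dominated convergence.

***Lemma 1***

*Under the assumptions of Proposition 5(i), there is a stationary ergodic solution $Y^a$ that is a function of the past increments of $M$. It satisfies $\mathbb Eh(Y^a_0)=m$, and $h(Y^a_0)\to m$ in $L^1$ as $a\to0$. For a solution $\tilde Y^a$ with any initial value in $(0,1]$,*

$$\lim_{\delta\to0}\delta\,\mathbb E\int_0^\infty e^{-\delta t}S(\tilde Y^a_t)\,\mathrm dt=\mathbb ES(Y^a_0). \tag{11}$$

*Proof.* Extend $M$ to negative times. Let $Z^{(n)}$ solve (9) for the species $(aG,a\xi)$, starting from $0$ at time $-n$. It increases with $n$. Choose $z$ with $Gr(z)>\xi J$. Considering the last time before $t$ at which $Z^{(n)}\le z$ gives

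$$Z^{(n)}_t\le z+a\sup_{s\le t}\big\{\xi(M_t-M_{s-})-Gr(z)(t-s)\big\}.$$

The supremum is almost surely finite by the ergodic theorem. The limit $Z^a$ is therefore a finite stationary solution, and it is ergodic as a factor of the increments of $M$.

The increment $Z^a_1-Z^a_0$ is integrable, so its mean is zero. This gives $\mathbb Er(Z^a_0)=1-m$. Since $z$ was arbitrary, the displayed bound shows that $(r(Z^a_0)-1+m)^+\to0$ in $L^1$ as $a\to0$. Together with the fixed mean, this proves the $L^1$ convergence.

Finally, (11) follows from (10), uniform continuity of $\psi$, and bounded convergence. ∎

### Appendix B: Proofs of Propositions 1 and 2

**B.1 Proof of Proposition 1**

By (1), the terms containing $M$ cancel in (3). Thus $\Delta$ is Lipschitz, and almost everywhere

$$\Delta'=h(Y^a)-h(Y^b),\qquad(\Delta^+)'=\Delta'\chi_{\{\Delta>0\}}.$$

Inequality (4) follows once we show that

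$$P:=\big(h(Y^a)-h(k)\big)^+-\big(h(Y^b)-h(k)\big)^+-\big(h(Y^a)-h(Y^b)\big)\chi_{\{\Delta>0\}}\ge0. \tag{12}$$

There are four cases.

1. If $\Delta\le0$ and $Y^b\le k$, then $P=(h(Y^a)-h(k))^+\ge0$.
2. If $\Delta>0$ and $Y^b\ge k$, then $P=(h(k)-h(Y^a))^+\ge0$.
3. If $\Delta\le0$ and $Y^b>k$, then $\log(Y^a/k)\ge\frac ab\log(Y^b/k)>\log(Y^b/k)$. Hence $Y^a>Y^b>k$, and $P=h(Y^a)-h(Y^b)>0$.
4. If $\Delta>0$ and $Y^b<k$, then $\log(Y^a/k)<\frac ab\log(Y^b/k)<\log(Y^b/k)$. Hence $Y^a<Y^b<k$, and $P=h(Y^b)-h(Y^a)>0$.

This proves (4). To obtain (5), subtract the identity $\int_0^Th(Y^b)\,\mathrm dt+\Delta_T=\int_0^Th(Y^a)\,\mathrm dt+\Delta_0$ from (4). ∎

**B.2 Proof of Proposition 2**

Start both populations at $y$. Then $\Delta_0=\gamma\log(y/k)$, where $\gamma=G^{-1}(b^{-1}-a^{-1})$.

Let $\psi$ be convex. We may assume $\psi'(0+)=0$, since otherwise the integral in (6) is infinite. Then

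$$S(\cdot)=\int_{(0,1)}\big(h(\cdot)-h(k)\big)^+\mu(\mathrm dk),\qquad\mu(0,u]=\psi'_+(h(u)),$$

where $\psi'_+$ is the right derivative. Integrating (4) against $\mu$ gives, for every $T$,

$$\int_0^T\big(S(Y^b_t)-S(Y^a_t)\big)\mathrm dt\le\gamma\int\Big(\log\frac yk\Big)^+\mu(\mathrm dk)=\gamma\int_0^y\psi'(h(u))\frac{\mathrm du}u.$$

Averaging over $T$ with density $\delta e^{-\delta T}$ gives the same bound for the discounted integral. Apply it along the path $M$ produced by any informed control, and take infima using A.1. This proves (6).

For concave $\psi$, write $S(\cdot)=\int_{(0,1]}h(\cdot\wedge k)\,\mu(\mathrm dk)$ with $\mu(u,1]=\psi'_+(h(u))$. The same argument with (5) gives the bound $\gamma\int(\log(k/y))^+\mu(\mathrm dk)$, which is the right side of (7). ∎

### Appendix C: Proofs of Propositions 3 and 4

**C.1 Sufficiency**

Under the conditions in Proposition 3(ii) and (iii), the right sides of (6) and (7), respectively, vanish.

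For concave $\psi$, the right side of (7) is finite. Multiplying by $\delta$ and letting $\delta\to0$ gives $\rho_a\le\rho_b$. For convex $\psi$, replace $\psi$ by $(\psi-\varepsilon)^+$. This makes the right side of (6) finite and changes $\delta\Phi$ by at most $\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\rho_b\le\rho_a$.

For the first two rows of Proposition 4, combine the monotonicity in A.2 with what was just proved:

$$(G_1,\xi_1)\succeq(G_1,\ \xi_2G_1/G_2)\succeq(G_2,\xi_2)\quad\text{(first row)},$$

$$(G_1,\xi_1)\succeq(G_2\xi_1/\xi_2,\ \xi_1)\succeq(G_2,\xi_2)\quad\text{(second row)}.$$

The third row needs only A.1 and A.2.

**C.2 Rivers with almost unlimited sediment**

Let $\nu$ be carried by $(0,1]$. For $\varepsilon>0$, choose $C_\varepsilon$ with $|\psi(u)-\psi(v)|\le\varepsilon+C_\varepsilon|u-v|$. We claim that

$$0\le\delta\Phi(x,y)-\delta U_\nu(y)\le\varepsilon+\Big(1+\frac{C_\varepsilon\xi\lambda}{G}\Big)\frac{\delta+\lambda}{\Lambda}+(c+d)\Lambda. \tag{13}$$

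Let $Y^\circ$ be driven by $L$. Every control has $\mathrm dM\le\mathrm dL$, so $Y\ge Y^\circ$. This gives the lower bound.

For the upper bound, refill at every observation. Then $X_t<1$ requires that no observation has occurred or that the latest event was a flood. Therefore

$$\delta\int_0^\infty e^{-\delta t}\,\mathbb P(X_t<1)\,\mathrm dt\le\frac{\delta+\lambda}{\Lambda}.$$

This controls the depletion penalty. Since $Y\ge Y^\circ$, equation (1) gives

$$G\int_0^T\big(h(Y_t)-h(Y_t^\circ)\big)\mathrm dt\le\xi(L_T-M_T).$$

The process $L-M$ jumps by at most one, and only at floods that find $X<1$. Averaging over $T$ as in B.2 gives the terms in (13) involving $\varepsilon$ and $C_\varepsilon$. The expected replenishment cost is at most $(c+d)\Lambda/\delta$. This proves (13).

Now take $c=d=\Lambda^{-2}$ and let $\Lambda\to\infty$. Any inequality between two species' values that holds in all rivers passes to their functions $U_\nu$. By (11), any such inequality between long-run costs passes to the stationary mean disutilities for $M=L$.

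For fixed $\delta$, we may further take $\nu=nj\,\delta_{\{1/n\}}$ and let $n\to\infty$. By the law of large numbers and Gronwall's inequality, an inequality between values then passes to the deterministic costs (8) with steady flux $M_t=jt$. This holds for every $j>0$, and by continuity for $j=0$.

**C.3 Necessity in Proposition 4**

Suppose $(G_1,\xi_1)\succeq(G_2,\xi_2)$. We apply three steady-flux tests.

*No flux.* For $j=0$, the population is $\hat y(G_it)$, where the path $\hat y$ is common to both species and increases from $y$ to $1$. If $S(y)<S(1)$, the discounted cost is strictly increasing in $G_i$. Hence $G_1\ge G_2$.

*Strong flux.* As $\delta=j\to\infty$, the cost multiplied by $\delta$ tends to $\int_0^\infty e^{-s}S(ye^{-\xi_is})\,\mathrm ds$. If $S(y)>0$, this is strictly decreasing in $\xi_i$. Hence $\xi_1\le\xi_2$.

*Equilibrium.* For fixed $j$ and $\delta\to0$, the cost multiplied by $\delta$ tends to $H(j\xi_i/G_i)$, where $H(s)=\psi((1-s)^+)$. If $G_1/\xi_1<G_2/\xi_2$, then $H(\kappa s)\ge H(s)$ for some $\kappa>1$ and all $s>0$. Iteration gives $H=0$ on $(0,\infty)$, which contradicts $H(0+)=S(1)>0$. Hence $G_1/\xi_1\ge G_2/\xi_2$.

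These tests prove necessity in all three rows. Applied to two different speeds, the first two tests also force $S(y)=S(1)$ in Proposition 3(iii) and $S(y)=0$ in Proposition 3(ii).

**C.4 Necessity of convexity and concavity**

Monotonicity of $\Phi_a$ for all $\delta$ implies monotonicity of $\rho_a$. It therefore remains to prove necessity in Proposition 3(i).

Suppose that $\rho_a$ is nondecreasing in every river. Fix $m\in(0,1)$, and take $M=L$ with $\nu=\lambda\delta_{\{1\}}$ and $\xi\lambda=G(1-m)$. Let $Z=Z^a_0$ be stationary, and put $v(z)=r(z)-(1-m)$. Then $v(Z)=m-h(Y^a_0)$ has mean zero. By C.2 and the limit $a\to0$ in Lemma 1,

$$\mathbb E\psi(h(Y^a_0))\ge\psi(m)\quad\text{for all }a>0. \tag{14}$$

For $F\in C^1$ with bounded derivative, $F(Z^a_1)-F(Z^a_0)$ is integrable and has mean zero. Dynkin's formula then gives

$$\mathbb E[v(Z)F'(Z)]=(1-m)\int_0^1\mathbb E\big[F'(Z+sa\xi)-F'(Z)\big]\mathrm ds.$$

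Take $F'=v$. Since $r$ is Lipschitz, $\mathbb Ev(Z)^2=O(a)$. Also $Z\to r^{-1}(1-m)$ in probability, and $r'$ is positive and continuous. Hence $\mathbb Ev(Z)^2\ge c_0a$ for some $c_0>0$ and all small $a$. Taking $F'=v^3$ gives

$$\mathbb Ev(Z)^4\le C\big(a\,\mathbb Ev(Z)^2+a^3\big)=O(a^2).$$

Suppose that $\psi$ is not convex. Then it exceeds its chord $\ell$ somewhere in an interval $[u_1,u_2]$. For small $\varepsilon>0$, the function $\psi(u)-\ell(u)+\varepsilon(u-u_1)(u-u_2)$ attains its maximum over this interval at an interior point $m$. Since $\psi$ is bounded, there are constants $\beta$ and $C'$ such that

$$\psi(u)\le\psi(m)+\beta(u-m)-\varepsilon(u-m)^2+C'(u-m)^4\quad\text{on }[0,1].$$

For this $m$, we get $\mathbb E\psi(h(Y^a_0))\le\psi(m)-\varepsilon c_0a+O(a^2)$. This contradicts (14) for small $a$. The nonincreasing case follows by applying the same argument to $-\psi$. ∎

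### Appendix D: Proof of Proposition 5

Lemma 1 gives existence, the mean, and the limit $a\to0$.

*Ordering.* For $a>b$, the pair $(Y^a,Y^b)$ is jointly stationary. The increment $\Delta^+_1-\Delta^+_0$ is bounded, so it has mean zero. By (12),

$$\mathbb E\big(h(Y^a_0)-h(k)\big)^+-\mathbb E\big(h(Y^b_0)-h(k)\big)^+=\mathbb EP_0\ge0. \tag{15}$$

A continuous convex function on $[0,1]$ is a uniform limit of affine functions plus positive combinations of hinges. Since the means agree, (i) follows.

*Uniqueness.* Any invariant law in (ii) has the stationary $X$-marginal. Couple a solution having that law to $(X,Y^a)$, with the same initial storage, floods and observations. By (10), the time averages of each continuous function of $(X,h(Y))$ have the same limit for both solutions. Taking expectations shows that the laws coincide.

*Strictness.* Fix $k\in(0,1)$. Arbitrarily long dry spells have positive probability, so $\mathbb P(Y^b_0>k)>0$. A quick succession of floods and refills can make $M_1$ arbitrarily large, so $\mathbb P(Y^b_0<k)>0$.

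By ergodicity, $Y^b$ passes from above $k$ to below $k$. Floods are isolated, and $Y^b$ increases strictly between them while below $1$. Hence there is almost surely a flood time $\sigma$ with $Y^b_{\sigma-}>k>Y^b_\sigma$. Recall that $\Delta$ is continuous.

- If $\Delta_\sigma>0$, case 4 of B.1 holds just after $\sigma$.
- If $\Delta_\sigma\le0$, the calculation in case 3, applied to left limits, gives $Y^a_{\sigma-}>Y^b_{\sigma-}$. Thus $\Delta$ is strictly increasing just before $\sigma$. It is negative there, so case 3 holds.

In both cases $P>0$ on an interval. Stationarity gives $\mathbb EP_0>0$ in (15).

*Large speed.* Between consecutive floods, $Y^a$ spends at most $C_\varepsilon/a$ units of time in $[\varepsilon,1-\varepsilon]$, for a constant $C_\varepsilon$ independent of $a$. Averaging over $[0,1]$ gives

$$\mathbb P(\varepsilon\le Y^a_0\le1-\varepsilon)\le(1+\lambda)C_\varepsilon/a.$$

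Every weak limit is therefore carried by $\{0,1\}$. The identity $\mathbb Eh(Y^a_0)=m$ determines its weights. ∎

### Appendix E: Proof of Proposition 6

**E.1 Unlimited sediment**

Put $R=Gr$. The function $yh'(y)$ is nondecreasing exactly when $R$ is concave. Assume this first. By uniform approximation with Bernstein polynomials, we may take $\psi$ to be $C^1$.

Let $u(z)=U_{\nu_1}(e^{-z})$, and let $\lambda$ be the mass of $\nu_1$. The function $p=\psi'(1-r)/G$ is nonnegative and nonincreasing. Differentiating (9) in the initial value gives

$$w(z):=-u'(z)=\mathbb E\int_0^\infty e^{-\delta t-\int_0^tR'(Z_s)\mathrm ds}\,R'(Z_t)\,p(Z_t)\,\mathrm dt,$$

which is bounded and continuous. We show that $w$ is nonincreasing.

Let $w_n$ be the same expectation with the integral stopped at the $n$th flood. Then $w_0=0$ and $w_n\uparrow w$. Put

$$\bar w_n(z)=\frac1\lambda\int w_n(z+\xi\zeta)\,\nu_1(\mathrm d\zeta).$$

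Let $z_t$ solve $\dot z_t=-R(z_t)$ with $z_0=z$. Conditioning on the first flood gives

$$w_{n+1}(z)=\int_0^\infty e^{-(\delta+\lambda)t-\int_0^tR'(z_s)\mathrm ds}\,(R'p+\lambda\bar w_n)(z_t)\,\mathrm dt.$$

Thus $w_{n+1}$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, where

$$\frac{R}{R'}\,w_{n+1}'=Q:=p-w_{n+1}-\frac{\delta w_{n+1}+\lambda(w_{n+1}-\bar w_n)}{R'}. \tag{16}$$

The function $Q$ is continuous on $[0,\infty)$, and $Q(0)=0$ because $0$ is a rest point of the flow.

Suppose inductively that $w_n$ is nonincreasing. Then $\bar w_n$ is nonincreasing and $w_{n+1}\ge w_n\ge\bar w_n$. If $Q(z^*)>0$, let $z_*$ be the last zero of $Q$ before $z^*$. On $[z_*,z^*]$ the function $w_{n+1}$ increases, so the numerator in the last term of (16) is nonnegative and nondecreasing. The factor $1/R'$ is positive and nondecreasing. Hence $Q$ is nonincreasing on this interval, a contradiction.

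Every $w_n$ is therefore nonincreasing, and $u$ is convex. Let

$$\mathcal L_iu(z)=-R(z)u'(z)+\int\{u(z+\xi\zeta)-u(z)\}\,\nu_i(\mathrm d\zeta).$$

The integrand is convex in $\zeta$ and vanishes at $0$, so it is a linear function plus a mixture of hinges. Thus $\mathcal L_1u\le\mathcal L_2u$. The resolvent equation gives

$$\delta u=\psi(1-r)+\mathcal L_1u\le\psi(1-r)+\mathcal L_2u.$$

Dynkin's formula under $\nu_2$ now yields $U_{\nu_1}\le U_{\nu_2}$.

Conversely, take $S=h$, $\nu_1=2\delta_{\{\zeta\}}$ and $\nu_2=\delta_{\{2\zeta\}}$ with $0<\zeta\le\frac12$. By Dynkin's formula, as $\delta\to\infty$,

$$\delta^2(U_{\nu_2}-U_{\nu_1})(e^{-z})\to2r(z+\xi\zeta)-r(z)-r(z+2\xi\zeta).$$

Nonnegativity for all such $z$ and $\zeta$ forces $r$ to be concave.

**E.2 Finite storage**

Fix $0<j<G$. Take $\nu_2=j\delta_{\{1\}}$ and the finer measure $\nu_1=nj\,\delta_{\{1/n\}}$. Let $\Lambda,c>0$ be arbitrary and $d>3/\delta$. Since $\Phi\le3/\delta$, replenishment is never optimal. Hence

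$$\Phi(1,y)=\frac3\delta-\mathbb E\int_0^\infty e^{-\delta t}\big\{\chi_{\{X_t>0\}}+2-S(Y_t)\big\}\mathrm dt. \tag{17}$$

For fixed $\delta$ and $n\to\infty$, the value under $\nu_1$ converges to the cost of steady erosion, $M_t=\min\{jt,1\}$. The mean time to depletion is $1/j$ under both steady erosion and $\nu_2$. It remains to compare

$$\Gamma=\int_0^\infty(2-S(Y_t))\,\mathrm dt.$$

Put

$$q(u)=\frac{2-S(u)}{1-u}=\min\Big\{\frac2{1-u},\,4\Big\},\qquad F(y)=\int_y^1\frac{q(u)}{Gu}\,\mathrm du.$$

Applying the chain rule to $F(Y_t)$ under steady erosion gives

$$\Gamma=F(y)+\frac{\xi j}G\int_0^{1/j}q(Y_t)\,\mathrm dt=F(y)+\frac{2\xi}G+O(y)\quad\text{as }y\to0,$$

because $Y_t\le ye^{G/j}$ on $[0,1/j]$.

Under $\nu_2$, all the sediment leaves at one exponential time $T$ of rate $j$. Then

$$\Gamma=F(y)+\frac1G\int_0^\xi q(e^{-s}Y_{T-})\,\mathrm ds\ge F(y)+\frac{2\xi}G+c_1\chi_{\{Y_{T-}\ge1/2\}},$$

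with $c_1>0$ independent of $y$. For $y<\frac12$,

$$\mathbb P\big(Y_{T-}\ge\tfrac12\big)=\Big(\frac y{1-y}\Big)^{j/G}\ge y^{j/G}.$$

Since $j<G$, the mean $\mathbb E\Gamma$ is strictly larger under $\nu_2$ when $y$ is small. Fix such a $y$, then take $\delta$ small, and finally take $n$ large. By (17), $\Phi(1,y)$ is strictly larger under $\nu_1$ than under $\nu_2$. ∎
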